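# Exact Periodicity of Non-Unique Minimizers for Analytic Planar Optimal Control Problems with Long Period

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-constant minimizers of an autonomous optimal control problem with periodic boundary conditions are never unique, because the cost is invariant under time translation. Second order conditions adapted to this invariance can confirm that a given extremal is locally optimal, but they do not describe the global minimizers. We describe them for control-affine problems with two state variables, real analytic data, controllable linearizations and a coercive cost satisfying the strengthened Legendre condition. Suppose that some periodic process has lower average cost than every steady state. Then, for all sufficiently large prescribed periods $T$, every global minimizer is an exact repetition of one simple closed curve, whose period is bounded independently of $T$. No small parameter, symmetry or nondegeneracy of the second variation is assumed. The conclusion extends to isoperimetric constraints, at the constraint levels associated with multipliers for which periodic operation beats steady operation, apart from a lower dimensional set of multipliers. It can fail for $C^\infty$ data in the plane, and for polynomial data with four state variables. In any dimension, it holds under strict dissipativity and a hyperbolicity condition on the monodromy matrix.

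**Keywords:** Periodic Optimal Control, Non-Unique Minimizers, Exact Periodicity, Subanalytic Value Function.

## 1 Introduction

Periodic optimal control is concerned with systems that perform better when cycled than when held at a steady state. The basic problem is to minimize an autonomous integral cost over processes of a prescribed period $T$. Every time translate of a minimizer is again a minimizer, so the classical second order sufficient conditions, which imply local uniqueness, do not apply. Tests that overcome this difficulty were given by Speyer and Evans [17] and Wang and Speyer [19]. Gavriel and Vinter [9] extended them to general families of constant cost extremals. See [8] for a recent treatment of local minimizers of periodic variational problems.

These tests examine one extremal at a time, and only locally. When $T$ is large compared with the natural time scale of the system, there are many other candidates. A minimizer must fit a large number of oscillations into an interval whose length is, in general, not a multiple of the best period. It might stretch the oscillations unequally, modulate their shape, or insert a defect. *The question addressed here is whether, instead, every global minimizer repeats one short cycle exactly.*

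Two bodies of work bear on this question. The first concerns the long-run average cost. Leizarowitz and Mizel [12] showed, for scalar second order Lagrangians, that the best average is attained by a periodic function. Coleman, Marcus and Mizel [5] studied the problem with a prescribed mean, and Artstein and Bright [1] proved that periodic or stationary processes suffice for planar control systems. Marcus and Zaslavski [13] showed that, for generic second order Lagrangians, minimizers on long intervals are approximately periodic. These results do not give exact periodicity on a finite interval.

The second body of work establishes exact periodicity for particular energies. Müller [14], Ren and Wei [15], and Chen and Oshita [4] treated the one dimensional Ohta–Kawasaki energy and its relatives when the interface parameter is small. Giuliani, Lebowitz and Lieb [10] treated symmetric energies by reflection positivity. We know of no earlier result of this kind for a general class of Lagrangians or control systems.

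Our main result, Thm. 4.1, answers the question for control-affine planar problems with analytic data, under hypotheses of coercivity, strict convexity in the control and controllability. If periodic operation improves on steady operation at all, then every minimizer of long period is an exact repetition of a short cycle. The cycles of least average cost may be degenerate, and they may form continuous families. The result covers the cost in the example of [9]. It also covers the one dimensional Ohta–Kawasaki energy on long periodic intervals, with an analytic potential, at every interface width and mass for which the uniform state does not have least average energy.

Thm. 4.2 admits isoperimetric constraints, at the levels specified there. Thm. 8.1 applies in any state dimension, under a dissipativity hypothesis and a monodromy condition of the kind used in [17], [19]. Section 9 shows that neither analyticity nor the restriction on dimension can be dropped from Thm. 4.1. The threshold for $T$ in these theorems is not explicit, and pathwise constraints are not considered.

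The planar proof cuts a minimizer at its self-intersections into loops of bounded period. A supporting hyperplane then shows that all these loops solve one and the same problem. Subanalytic geometry supplies the hyperplane, and so takes the place of a second order hypothesis.

Several ingredients have precedents. Occupational measures are used in a Poincaré–Bendixson argument in [1], and convexity of the energy of a single cell is used in [4], [14]. Subanalyticity of value functions in the absence of abnormal minimizers is treated in [18]. Lemma 5.2 rests on a classical observation about chords [11]. The link between hyperbolicity and uniform convexity in Section 8 is known for twist maps [2].

**Notation.** The Euclidean length of $x$ is $|x|$. $W^{1,2}$ is the space of absolutely continuous functions with square integrable derivatives. "Subanalytic" means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$.

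## 2 Problem Formulation and Preliminary Concepts

Consider the problem

$$
(P_T)\ \begin{cases}
\text{Minimize } \int_0^T L(x(t),u(t))\,dt\\
\text{over } x\in W^{1,2}([0,T];\mathbb R^n) \text{ and } u\in L^2([0,T];\mathbb R^m)\\
\text{subject to}\\
\dot x(t)=f(x(t),u(t)):=f_0(x(t))+F(x(t))u(t)\quad\text{a.e.}\\
x(0)=x(T),\qquad \int_0^T h(x(t))\,dt=Ta .
\end{cases}
$$

Here $h:\mathbb R^n\to\mathbb R^d$ and $a\in\mathbb R^d$. We allow $d=0$, in which case there is no isoperimetric constraint.

A *process* is a solution $(x,u)\in W^{1,2}\times L^2$ of the differential equation on an interval. A *loop* $w$ is a process on $[0,\ell]$, $\ell>0$, with $x(0)=x(\ell)$. We extend it periodically to $\mathbb R$ and write

$$
\ell(w)=\ell,\qquad J(w)=\int_0^\ell L(x,u)\,dt,\qquad M(w)=\int_0^\ell h(x)\,dt,\qquad q(w)=(\ell(w),M(w)).
$$

We call $\ell$ the *period* of $w$. It need not be the least period. The *$k$-fold repetition* of $w$ is the same pair of functions, regarded as a loop of period $k\ell$. A loop is a *cycle* if $x$ is injective on $[0,\ell)$.

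If $x(s)=x(s')$ with $s<s'<s+\ell$, then $w$ *splits* into two loops, its restrictions to $[s,s']$ and $[s',s+\ell]$. The quantities $\ell$, $J$ and $M$ are additive under splitting.

The hypotheses are as follows.

**(H1)** $f_0$, $F$, $L$ and $h$ are real analytic, and $L_{uu}(x,u)$ is positive definite for all $(x,u)$.

**(H2)** The equation $f(x,u)=0$ has a solution. There exist $\epsilon,K>0$ such that

$$
L(x,u)\ge \epsilon(|x|^2+|u|^2)-K,\qquad |f(x,u)|\le K(1+|x|+|u|),\qquad |h(x)|\le K(1+|x|).
$$

For $x$ in any bounded set, $(|L|+|L_x|)/(1+|u|^2)$ is bounded.

**(H3)** Along every process, the pair $(A,B)=(f_x(x,u),F(x))$ is controllable on every interval of positive length.

**(H4)** If $d\ge1$, the linearization of the augmented system $\dot x=f(x,u)$, $\dot z=h(x)$ is controllable over one period of every loop with non-constant state.

For $\mu\in\mathbb R^d$, define the best periodic and the best steady average costs,

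$$
c(\mu):=\inf_w\frac{J(w)-\mu\cdot M(w)}{\ell(w)},\qquad c_s(\mu):=\min\{L(x,u)-\mu\cdot h(x)\mid f(x,u)=0\}.
$$

Both functions are finite and concave, and $c\le c_s$. The set

$$
\Omega:=\{\mu\mid c(\mu)<c_s(\mu)\}
$$

is therefore open. When $d=0$ we omit $\mu$. The inequality $c<c_s$ then says that the problem is *proper*, a property that can often be checked by the frequency test of [3].

The *excess* of a loop is

$$
E_\mu(w):=J(w)-\mu\cdot M(w)-c(\mu)\ell(w)\ \ge 0 .
$$

It is additive under splitting. For any $\mu$, the minimizers of $(P_T)$ are the admissible loops of least excess.

A loop is *$\mu$-optimal* if its excess is zero. Such a loop defines an affine majorant of $c$ that touches $c$ at $\mu$. Hence, if $c$ is differentiable at $\mu$,

$$
M(w)=-\ell(w)\nabla c(\mu)\quad\text{for every $\mu$-optimal loop } w. \tag{1}
$$

By Jensen's inequality, a $\mu$-optimal loop has non-constant state when $\mu\in\Omega$.

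## 3 First Order Conditions and the Value Function

In this section $n$ is arbitrary and (H1)–(H4) are assumed.

**Lemma 3.1.** *Take loops $w_j$ with periods in a compact subset of $(0,\infty)$, and a bounded sequence $\mu_j$ such that $J(w_j)-\mu_j\cdot M(w_j)$ is bounded above. Then a subsequence converges to a loop $w$, in the sense that $q(w_j)\to q(w)$, $x_j\to x$ locally uniformly and $u_j\to u$ weakly in $L^2_{\rm loc}$. Moreover $J(w)\le\liminf J(w_j)$.*

This is Tonelli's argument: (H2) bounds $x_j$ in $W^{1,2}$ and $u_j$ in $L^2$, while $f$ is affine and $L$ is convex in $u$. In particular, the minimum

$$
V(\ell,\mu):=\min\{J(w)-\mu\cdot M(w)\mid \ell(w)=\ell\}
$$

is attained, and $(P_T)$ has a minimizer whenever it has an admissible process.

Let $H(x,p,u;\mu):=L(x,u)-\mu\cdot h(x)+p\cdot f(x,u)$. By (H1) and (H2), the equation $H_u=0$ has a unique solution $u=U(x,p)$, and $U$ is analytic. An *extremal* is a solution of the analytic Hamiltonian system

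$$
\dot x=f(x,u),\qquad -\dot p=H_x(x,p,u;\mu),\qquad u=U(x,p). \tag{2}
$$

**Lemma 3.2.** *A loop attaining $V(\ell,\mu)$ is an extremal, with an $\ell$-periodic costate. The same is true, for some value of $\mu$, of a minimizer of $(P_T)$ with non-constant state. In both cases $(x,u)$ is analytic on $\mathbb R$.*

*Proof.* Convexity and (H2) give $|L_u|\le C(1+|u|)$ for bounded $x$. The cost and the constraints are therefore $C^1$ functions of $(x(0),u)\in\mathbb R^n\times L^2$. The derivative of the constraint map is surjective, by (H3) or (H4). The Lagrange multiplier rule gives (2) and periodicity of $p$. The periodic extension of $(x,p)$ then solves (2) on $\mathbb R$, and so is analytic. $\square$

**Lemma 3.3.** *Take extremals $(x_j,p_j,u_j)$ on a fixed compact interval, with bounded parameters $\mu_j$. If $x_j$ is bounded in $L^\infty$ and $u_j$ in $L^2$, then $p_j$ is bounded in $L^\infty$.*

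A proof is given in the Appendix.

We use the following properties of subanalytic sets [6], [7].

- They include semialgebraic sets, and graphs of analytic functions restricted to compact boxes in their domains. They are closed under first order definitions.
- They admit finite cell decompositions. In particular, a subanalytic subset of $\mathbb R$ is a finite union of points and intervals, and a subanalytic subset of $\mathbb R^N$ with empty interior has dimension less than $N$.
- A subanalytic function on an open set is differentiable off a subanalytic set of lower dimension.
- If $D$ is subanalytic and nonempty, then $\dim(\overline D\setminus D)<\dim D$. Only the empty set has negative dimension.

**Proposition 3.4.** *The restriction of $V$ to any compact box in $(0,\infty)\times\mathbb R^d$ is subanalytic.*

*Proof.* Comparison with a steady state bounds $V$ above on the box. By (H2) and Lemmas 3.2 and 3.3, the corresponding minimizers are periodic orbits of (2) that lie in one bounded set. Their data $(\ell,\mu,x(0),p(0))$ therefore have compact closure in the open domain of the flow of (2).

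Cover this closure by finitely many compact boxes in that domain. On their union, the endpoint $x(\ell)$ and the cost are restrictions of analytic functions of the data. Now $V(\ell,\mu)$ is the minimum of the cost over the data in this union with the given $(\ell,\mu)$ and with $x(\ell)=x(0)$. This is a first order definition. $\square$

**Lemma 3.5.** *A $\mu$-optimal loop with non-constant state is a repetition of a $\mu$-optimal cycle. Two $\mu$-optimal cycles whose state trajectories meet are translates of each other.*

*Proof.* Suppose that an optimal loop satisfies $x(s)=x(s')$, with $s<s'<s+\ell$. The excess is additive and nonnegative, so the restriction to $[s,s']$ is also an optimal loop. By Lemma 3.2, its periodic extension and $(x,u)$ are both analytic. They agree on $[s,s']$, so $(x,u)$ has period $s'-s$. This proves the first assertion. For the second, apply the same observation to the concatenation of the two cycles at a common point. $\square$

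**Lemma 3.6.** *Let $\bar w$ be a $\mu$-optimal cycle and let $\bar q=q(\bar w)$. For every $q$ near $\bar q$ there is a loop $w_q$ with $q(w_q)=q$ and $E_\mu(w_q)\le C|q-\bar q|^2$.*

*Proof.* Write $\tau=\ell(\bar w)$. Consider controls $\bar u+\sum_{i=1}^{n+d}\alpha_iv_i$ with initial state $\bar x(0)$. By controllability, smooth functions $v_i$ can be chosen so that $\alpha\mapsto(x(\tau),\int_0^\tau h(x)\,dt)$ has invertible derivative at $0$. The implicit function theorem gives a smooth function $\alpha(q)$, for $q=(\ell,M)$ near $\bar q$, such that $x(\ell)=\bar x(0)$ and $\int_0^\ell h(x)\,dt=M$. The excess of this loop is smooth in $q$, nonnegative, and zero at $\bar q$. $\square$

Suppose that $\bar q=\tau(1,a)$. Let $k$ be an integer nearest to $T/\tau$, and repeat $k$ times the loop $w_q$ with $q=(T/k)(1,a)$. We find that $(P_T)$ has minimizers for all large $T$, and that they satisfy

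$$
E_\mu(w)=O(1/T). \tag{3}
$$

## 4 Exact Periodicity of Non-Unique Minimizers

We now state the main results.

**Theorem 4.1.** *Let $n=2$ and $d=0$. Assume (H1)–(H3), and that $c<c_s$. Then optimal cycles exist, and there are numbers $0<\theta<\Theta$ and $T_0$ with the following property. For every $T\ge T_0$, problem $(P_T)$ has a minimizer, and every minimizer is the $k$-fold repetition of a cycle. The integer $k$ satisfies*

$$
\theta\le T/k\le\Theta\qquad\text{and}\qquad |k-T/\tau|<1,
$$

*where $\tau$ is the period of some optimal cycle.*

**Theorem 4.2.** *Let $n=2$ and $d\ge1$. Assume (H1)–(H4). There is a set $\Sigma\subset\Omega$, which is a locally finite union in $\Omega$ of compact subanalytic sets of dimension less than $d$, with the following property. For every $\mu\in\Omega\setminus\Sigma$, the function $c$ is differentiable at $\mu$, and the conclusions of Thm. 4.1 hold for $(P_T)$ with $a=-\nabla c(\mu)$. Here "optimal" means $\mu$-optimal, and the constants may depend on $\mu$.*

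**Comments.**

(i) The repeated cycle must itself minimize $(P_{T/k})$. Thus all problems of long period are solved by solving those with periods in $[\theta,\Theta]$, and

$$
\min(P_T)=\min\{k\cdot\min(P_{T/k})\mid k\in\mathbb N,\ \theta\le T/k\le\Theta\}\qquad\text{for } T\ge T_0 .
$$

(ii) If $d=0$ and $c=c_s$, an optimal steady state minimizes $(P_T)$ for every $T$, and all minimizers have zero excess. With Lemma 3.5, this gives a statement that does not require properness: for $n=2$, $d=0$ and all large $T$, every minimizer has constant state or is a repetition of a cycle.

(iii) The theorems do not assert uniqueness up to translation. The cycle and the numbers $k$ and $\tau$ may depend on the minimizer.

(iv) When $d=1$, the set $\Sigma$ has no accumulation point in $\Omega$. Constraint levels associated with corners of $c$, where different regimes can coexist, are not covered by Thm. 4.2.

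The proofs are given in Section 7, after two sections of preparation. In Sections 5–7 we take $n=2$ and fix a compact box $\mathcal B\subset\Omega$. When $d=0$, $\mathcal B$ is the single point of $\mathbb R^0$.

## 5 Decomposition of Planar Loops

A loop of period $\ell$ is *$\theta$-irreducible* if there are no times $s,s'$ with

$$
x(s)=x(s')\quad\text{and}\quad\theta\le s'-s\le\ell-\theta .
$$

Every cycle is $\theta$-irreducible. By repeated splitting, a loop of period at least $\theta$ decomposes into finitely many $\theta$-irreducible loops, each of period at least $\theta$. We call these its *pieces*. Each piece is a concatenation of finitely many arcs of the original loop.

**Lemma 5.1.** *There exist $\delta>0$ and $0<\theta<\Theta$ such that $E_\mu(w)\ge\delta\,\ell(w)$ for all $\mu\in\mathcal B$ whenever*

*(i) $\ell(w)\le\theta$, or*

*(ii) $\ell(w)\ge\Theta$ and $w$ is $\theta$-irreducible.*

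*Proof.* Let $\omega$ be a smooth, compactly supported 1-form on $\mathbb R^2$. Subtracting its value at one point of a closed curve shows that its integral along the curve is at most $C_\omega(\text{length})^2$ in modulus. So a closed $W^{1,2}$ curve of duration at most $\theta$ satisfies

$$
\Big|\oint\omega\Big|\le C_\omega\,\theta\int|\dot x|^2dt. \tag{4}
$$

We claim that every $\theta$-irreducible closed $W^{1,2}$ curve satisfies

$$
\Big|\oint\omega\Big|\le\int_{\mathbb R^2}|d\omega|+C_\omega\,\theta\int|\dot x|^2dt. \tag{5}
$$

Irreducibility persists under small uniform perturbations, since the forbidden pairs of times form a compact set modulo the period. By approximation in $W^{1,2}$, it suffices to prove (5) for a piecewise affine curve with finitely many self-intersections. This curve need not be a state trajectory.

At a self-intersection, one of the two closed subcurves has duration less than $\theta$. Remove it. The remaining curve is still irreducible, because the removal cannot lengthen either of the arcs between two remaining times. It also has fewer self-intersections. After finitely many steps a simple closed curve remains. Applying Green's theorem to it, and (4) to the removed curves, gives (5).

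Now suppose that the lemma is false. Take $\delta=\theta=1/j$ and $\Theta=j$, and let $(w_j,\mu_j)$ violate the assertion. We may assume that $\mu_j\to\mu\in\mathcal B$. By (H2), the time averages of $|x_j|^2+|u_j|^2+|\dot x_j|^2$ are bounded. By (4) or (5),

$$
\frac1{\ell(w_j)}\oint_{x_j}\omega\to0\quad\text{for every }\omega .
$$

Let $\sigma_j$ be the image of normalized Lebesgue measure on $[0,\ell(w_j)]$ under $(x_j,u_j)$. These measures have bounded second moments. A subsequence converges weakly to a probability measure $\sigma$, and integrals of continuous functions of linear growth converge along it. Since $L$ is continuous and bounded below, we obtain

$$
\int\omega(x)\cdot f(x,u)\,d\sigma=0\ \text{ for every }\omega,\qquad \int(L-\mu\cdot h)\,d\sigma\le c(\mu).
$$

Let $\hat u(x)$ be the conditional mean of $u$ given $x$. Since $f$ is affine in $u$, the first relation gives $f(x,\hat u(x))=0$ for $\sigma$-almost every $x$. Jensen's inequality and the second relation now give $c_s(\mu)\le c(\mu)$. This contradicts $\mu\in\Omega$. $\square$

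Fix these constants, and write "irreducible" for "$\theta$-irreducible".

Take a loop with $E_\mu/\ell<\delta$. Its period exceeds $\theta$, so it decomposes into pieces. One piece has no larger ratio $E_\mu/\ell$, and its period lies in $[\theta,\Theta]$. By Lemma 3.1,

$$
c(\mu)=\min_{\theta\le\ell\le\Theta}V(\ell,\mu)/\ell\qquad\text{for }\mu\in\mathcal B .
$$

Thus $c$ is subanalytic on $\mathcal B$. By Lemma 3.5, $\mu$-optimal cycles exist, and by Lemma 5.1 their periods all lie in $(\theta,\Theta)$.

**Lemma 5.2.** *Let $\mu\in\mathcal B$. If irreducible loops $w_j$ converge to a $\mu$-optimal loop $w$, then $w$ is a cycle.*

*Proof.* Otherwise $w$ is the $r$-fold repetition, with $r\ge2$, of a cycle of period $\tau>\theta$. By the Schoenflies theorem, a homeomorphism of the plane carries $x(t)$ to $e^{2\pi it/\tau}$. Write $\ell_j=\ell(w_j)$. In the new coordinates, for large $j$,

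$$
x_j(t)=\exp(\rho_j(t)+i\varphi_j(t)),
$$

where $\rho_j(t)$ and $\varphi_j(t)-2\pi rt/\ell_j$ are continuous, $\ell_j$-periodic, and tend to zero uniformly.

The curve $(\varphi_j,\rho_j):\mathbb R\to\mathbb R^2$ meets its translate by $(2\pi,0)$. This is clear if $\rho_j$ is constant. If not, a compact arc of the curve joins the two sides of the strip $\min\rho_j\le\rho\le\max\rho_j$. The translate lies in this strip and runs from $\varphi=-\infty$ to $\varphi=+\infty$, so it meets that arc.

We obtain times with $x_j(s_j)=x_j(s_j')$ and $\varphi_j(s_j')-\varphi_j(s_j)=2\pi$. Then $s_j'-s_j\to\tau$. Since $\theta<\tau<r\tau-\theta$, this contradicts irreducibility for large $j$. $\square$

## 6 A Duality Framework

We next attach a price to time as well as to the isoperimetric integrals. For $\zeta=(\lambda,\mu)\in\mathbb R^{1+d}$ and a compact interval $I\subset[\theta,\Theta]$, put

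$$
\Psi_I(\zeta):=\min\{J(w)-\zeta\cdot q(w)\mid\ell(w)\in I\}=\min_{\ell\in I}\,[V(\ell,\mu)-\lambda\ell].
$$

The minimum is attained, by Lemma 3.1. The function $\Psi_I$ is finite and concave. For bounded $\zeta$, it is subanalytic jointly in $\zeta$ and the endpoints of $I$.

**Lemma 6.1.** *$\Psi_I$ is differentiable at $\zeta$ if and only if all loops attaining $\Psi_I(\zeta)$ have the same value of $q$. That value is then $-\nabla\Psi_I(\zeta)$.*

*Proof.* If $w$ attains $\Psi_I(\zeta)$ and $w'$ attains $\Psi_I(\zeta')$, then

$$
-(\zeta'-\zeta)\cdot q(w')\le\Psi_I(\zeta')-\Psi_I(\zeta)\le-(\zeta'-\zeta)\cdot q(w).
$$

So $-q(w)$ is a supergradient at $\zeta$, and equals the gradient if there is one. Conversely, as $\zeta'\to\zeta$, Lemma 3.1 shows that the loops $w'$ have subsequential limits, all of which attain $\Psi_I(\zeta)$. If these share one value of $q$, then $q(w')\to q(w)$, and the inequalities give differentiability. $\square$

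Define the set of optimal periods

$$
Z(\mu):=\{\ell\in[\theta,\Theta]\mid V(\ell,\mu)=c(\mu)\ell\}.
$$

It is subanalytic, so it is finite unless it contains an interval.

**Definition 6.2.** A point $\mu\in\operatorname{int}\mathcal B$ is *regular* if $c$ is differentiable at $\mu$ and one of the following conditions holds.

(R1) $Z(\mu)$ contains an interval of positive length.

(R2) $Z(\mu)$ is finite. Each $\tau\in Z(\mu)\cap(\theta,\Theta)$ is interior to a compact interval $I\subset[\theta,\Theta]$ such that $I\cap Z(\mu)=\{\tau\}$ and $\Psi_I$ is differentiable throughout a neighborhood of $(c(\mu),\mu)$.

The next proposition replaces a hypothesis on the second variation.

**Proposition 6.3.** *The points of $\operatorname{int}\mathcal B$ that are not regular form a subanalytic set of dimension less than $d$. In particular, when $d=0$ the single point of $\mathcal B$ is regular.*

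*Proof.* Regularity is a first order condition on subanalytic functions, so the set in question is subanalytic. Suppose that it contains a nonempty open set $\mathcal C\subset\mathbb R^d$, which we take to be a ball.

After shrinking $\mathcal C$, we may assume that $c$ is differentiable on it. Then (R1) fails on $\mathcal C$. By cell decomposition and further shrinking, $Z(\mu)$ consists, for $\mu\in\mathcal C$, of the values of finitely many continuous functions with disjoint graphs. Each of these is identically $\theta$, identically $\Theta$, or takes values in $(\theta,\Theta)$. Denote those of the last kind by $\tau_1,\dots,\tau_N$. Shrinking once more, we can choose fixed compact intervals $I_i\subset[\theta,\Theta]$ such that

$$
I_i\cap Z(\mu)=\{\tau_i(\mu)\}\subset\operatorname{int}I_i\qquad\text{for all }\mu\in\mathcal C .
$$

Let $\mathcal G=\{(c(\mu),\mu)\mid\mu\in\mathcal C\}$. Let $D_i$ be the set of points, in a large open ball containing $\overline{\mathcal G}$, at which $\Psi_{I_i}$ is not differentiable. Then $D_i\subset\mathbb R^{1+d}$ has dimension at most $d$.

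The loops attaining $\Psi_{I_i}(c(\mu),\mu)=0$ are the $\mu$-optimal loops of period $\tau_i(\mu)$. By (1), they all have $q=\tau_i(\mu)(1,-\nabla c(\mu))$. Lemma 6.1 shows that $\mathcal G\cap D_i=\emptyset$. Hence

$$
\mathcal G\cap\overline{D_i}\subset\overline{D_i}\setminus D_i ,
$$

and the right side has dimension less than $d$. Since $\dim\mathcal G=d$, some point $(c(\mu),\mu)$ of $\mathcal G$ lies outside every $\overline{D_i}$. This $\mu$ satisfies (R2), a contradiction. $\square$

**Lemma 6.4.** *Let $\mu$ be regular and satisfy (R2). Let $\bar w$ be a $\mu$-optimal cycle, and let $I$ be the interval that (R2) associates with its period. Put $\bar\zeta=(c(\mu),\mu)$ and $\bar q=q(\bar w)$, and take $\eta>0$. For every $q$ sufficiently near $\bar q$ there exists $\zeta$, with $|\zeta-\bar\zeta|<\eta$, such that every loop $w$ attaining $\Psi_I(\zeta)$ has $q(w)=q$.*

*Proof.* Reduce $\eta$ so that $\Psi_I$ is differentiable on the ball $|\zeta-\bar\zeta|\le\eta$. Set

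$$
g_q(\zeta):=\Psi_I(\zeta)+(\zeta-\bar\zeta)\cdot q ,
$$

so that $g_q(\bar\zeta)=0$. Testing with the loop $w_{q'}$ of Lemma 3.6 gives

$$
g_{\bar q}(\zeta)\le C|q'-\bar q|^2-(\zeta-\bar\zeta)\cdot(q'-\bar q).
$$

Take $q'-\bar q$ to be a small positive multiple of $\zeta-\bar\zeta$. It follows that $g_{\bar q}<0$ on the sphere $|\zeta-\bar\zeta|=\eta$.

By continuity, the same is true of $g_q$ for $q$ near $\bar q$. So $g_q$ attains its maximum over the ball at an interior point $\zeta$, where $\nabla\Psi_I(\zeta)=-q$. Now apply Lemma 6.1. $\square$

## 7 Proof of Theorems 4.1 and 4.2

Cover $\Omega$ by the interiors of a locally finite family of compact boxes in $\Omega$. Let $\Sigma$ be the union of the closures of their sets of non-regular points. By Prop. 6.3, $\Sigma$ has the form stated in Thm. 4.2, and it is empty when $d=0$.

It therefore suffices to treat a regular point $\mu$ of one box $\mathcal B$. Put $a=-\nabla c(\mu)$ and $E=E_\mu$. By (1), every optimal loop has $M=\ell a$. So $(P_T)$ has minimizers for large $T$, and they satisfy (3).

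Suppose first that (R1) holds. Every sufficiently large $T$ is then an integer multiple of an element of $Z(\mu)$. So $(P_T)$ has an admissible loop of zero excess, and all its minimizers are optimal loops. By Lemma 3.5, each is the $k$-fold repetition of an optimal cycle, of period $\tau=T/k\in(\theta,\Theta)$. This proves the assertions in this case.

Now suppose that (R2) holds. Take any sequence $T_j\to\infty$ and any minimizers $w_j$ of $(P_{T_j})$. It suffices to prove the assertions along a subsequence.

*Step 1. All pieces have nearly the same period.* Decompose $w_j$ into irreducible pieces $w_j^1,\dots,w_j^{k_j}$. Each has excess at most $E(w_j)$, which tends to zero. By Lemma 5.1, their periods lie in $[\theta,\Theta]$ for large $j$. By Lemmas 3.1 and 5.2,

$$
\text{every sequence of pieces, with } j\to\infty,\text{ has a subsequence converging to an optimal cycle.} \tag{6}
$$

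For $\tau$ in the finite set $Z(\mu)$, let $\Gamma_\tau\subset\mathbb R^2$ be the union of the images of the optimal cycles of period $\tau$. These sets are compact by Lemmas 3.1 and 5.2, and pairwise disjoint by Lemma 3.5. Choose disjoint open neighborhoods of them.

By (6), the image of $x_j$ eventually lies in the union of these neighborhoods. Being connected, it lies in just one. Pass to a subsequence for which this is always the neighborhood of the same $\Gamma_\tau$. Applying (6) again, we obtain

$$
\max_i|\ell(w_j^i)-\tau|\to0,\qquad\text{and hence}\qquad T_j/k_j\to\tau. \tag{7}
$$

*Step 2. All pieces solve the same problem.* Let $I$ be the interval associated with $\tau$ by (R2), and put $q_j=(T_j/k_j)(1,a)$. For large $j$, Lemma 6.4 gives $\zeta_j$ such that every loop attaining $\Psi_I(\zeta_j)$ has $q=q_j$. We can arrange that $\zeta_j\to\bar\zeta=(c(\mu),\mu)$.

Let $w_j^*$ attain $\Psi_I(\zeta_j)$. Its $k_j$-fold repetition is admissible for $(P_{T_j})$, so $J(w_j)\le k_jJ(w_j^*)$. Since $\sum_iq(w_j^i)=k_jq_j$, it follows that

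$$
\sum_{i=1}^{k_j}\big[J(w_j^i)-\zeta_j\cdot q(w_j^i)\big]\le k_j\Psi_I(\zeta_j).
$$

By (7), all pieces have periods in $I$, so each summand is at least $\Psi_I(\zeta_j)$. Every piece therefore attains $\Psi_I(\zeta_j)$. In particular, every piece has period exactly $T_j/k_j$.

*Step 3. The minimizer repeats one piece.* Write $\zeta_j=(\lambda_j,\mu_j)$. The piece $w_j^1$ attains $V(T_j/k_j,\mu_j)$, so its periodic extension is analytic by Lemma 3.2. The minimizer $w_j$ has non-constant state, by (6), so it too is analytic. After a time translation, the two agree on an interval. They therefore agree everywhere, and $w_j$ is a $k_j$-fold repetition of a translate of $w_j^1$.

*Step 4. This piece is a cycle.* Suppose not, for infinitely many $j$. Since $w_j^1$ is irreducible, it splits into a loop $w_j'$ of period $s_j\in(0,\theta)$ and a remainder $w_j''$. By Lemma 5.1,

$$
\delta s_j\le E(w_j')\le E(w_j)\to0 .
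$$

So $\ell(w_j'')\in I$ for large $j$. The states are uniformly bounded, by (6), and therefore

$$
J(w_j')-\zeta_j\cdot q(w_j')=E(w_j')-(\zeta_j-\bar\zeta)\cdot q(w_j')\ge(\delta-C|\zeta_j-\bar\zeta|)s_j>0
$$

for large $j$. Then $J(w_j'')-\zeta_j\cdot q(w_j'')<\Psi_I(\zeta_j)$, which is impossible.

*Step 5. The number of repetitions.* For $\ell$ near $\tau$, let $W(\ell)$ be the least excess of a loop with $q=\ell(1,a)$. For every $\zeta$,

$$
W(\ell)\ge\Psi_I(\zeta)+\ell\,(\zeta-\bar\zeta)\cdot(1,a).
$$

By Lemma 6.4, equality holds at any given $\ell$ near $\tau$ for a suitable $\zeta$. So $W$ is convex near $\tau$. It is nonnegative, and vanishes there only at $\tau$. Consequently $W(\ell)/\ell$ is strictly decreasing to the left of $\tau$ and strictly increasing to the right.

The best $k$-fold repetition admissible for $(P_T)$ has excess $T\,W(\ell)/\ell$, where $\ell=T/k$. If $|k_j-T_j/\tau|\ge1$, moving $k_j$ one unit towards $T_j/\tau$ would lower this excess. Hence $|k_j-T_j/\tau|<1$. Finally, $T_j/k_j\in[\theta,\Theta]$ by (7). The proof is complete. $\square$

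## 8 Problems of Higher State Dimension

When $n>2$, a long trajectory need not intersect itself, and the decomposition of Section 5 gives no information. A second order condition can be used instead.

In this section $d=0$, and the data need only be of class $C^\infty$. We use Lemmas 3.1, 3.3 and 3.6, estimate (3) and the extremality assertion of Lemma 3.2. None of these requires analyticity.

**Theorem 8.1.** *Assume (H1)–(H3), with $C^\infty$ in place of analytic. Let $(\bar x,\bar u)$ be an optimal cycle with period $\tau$, costate $\bar p$ and nowhere vanishing velocity. Suppose that*

*(i) (strict dissipativity) there is a $C^1$ function $S$ with bounded gradient such that*

$$
\tilde L(x,u):=L(x,u)-c-\nabla S(x)\cdot f(x,u)\ge0,
$$

*with equality only at the points $(\bar x(t),\bar u(t))$;*

*(ii) the monodromy matrix $\Phi$ of (2) along $(\bar x,\bar p)$ has exactly two eigenvalues on the unit circle, counted with algebraic multiplicity.*

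*Then, for all sufficiently large $T$, every minimizer of $(P_T)$ is the $k$-fold repetition of a cycle, with $|k-T/\tau|<1$. Up to time translation, there are at most two minimizers.*

*Proof. Step 1. Localization.* Take arbitrary translates of minimizers whose periods tend to infinity. The integral of $\tilde L$ over a period is the excess, which tends to zero by (3). By (H2), $\tilde L\ge\frac\epsilon2(|x|^2+|u|^2)-K'$ for some $K'$. So Lemma 3.3 applies on $[0,1]$, and a subsequence converges uniformly there to an extremal along which $\tilde L=0$.

By (i), the limit process is a translate of $(\bar x,\bar u)$. By (H3), its costate is the same translate of $\bar p$. Since the translates were arbitrary, the orbit $(x,p)$ of any minimizer lies in any prescribed neighborhood of the orbit $(\bar x,\bar p)$ once $T$ is large.

*Step 2. The cost of one turn.* We claim that $\partial x(\tau)/\partial p(0)$ is invertible along $(\bar x,\bar p)$. Let $(y,r)$ solve the linearization of (2), with control variation $v$ and $y(0)=y(\tau)=0$. Extend $(y,v)$ by zero to $[0,2\tau]$. The second variation of $(P_{2\tau})$ along the doubled cycle is nonnegative, by the classical necessary condition. It vanishes at $(y,v)$, because its integrand on $[0,\tau]$ is a multiple of $\frac d{dt}(r\cdot y)$.

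Thus $(y,v)$ minimizes the accessory problem, and has a costate $\tilde r$ on $[0,2\tau]$. On $[\tau,2\tau]$, (H3) gives $\tilde r=0$. Uniqueness for the linearized system then gives $(y,v)\equiv0$, and (H3) gives $r\equiv0$. The claim follows.

Let $N$ be the orthogonal complement of $\dot{\bar x}(0)$. For small $\xi,\xi'\in N$ and $\ell$ near $\tau$, there is a unique extremal near $(\bar x,\bar p)$ that joins $\bar x(0)+\xi$ to $\bar x(0)+\xi'$ in time $\ell$. Let $G(\xi,\xi',\ell)$ be the integral of $L-c$ along it. Then $G$ is smooth and

$$
dG=p(0)\cdot d\xi-p(\ell)\cdot d\xi'+(\mathcal H-c)\,d\ell, \tag{8}
$$

where $\mathcal H(x,p)=H(x,p,U(x,p))$. The function

$$
G_k:=\sum_{i\in\mathbb Z/k\mathbb Z}G(\xi_i,\xi_{i+1},\ell_i)
$$

is the excess of a loop. It is therefore nonnegative, and it vanishes at the base point where all $(\xi_i,\ell_i)=(0,\tau)$.

*Step 3. Uniform convexity.* The discrete Fourier transform decomposes the Hessian of $G_k$ at the base point into Hermitian forms $Q_z(\xi,s)$, indexed by the $k$th roots of unity $z$. Here $Q_z(\xi,s)$ is the Hermitian extension of $D^2G(0,0,\tau)$, evaluated at $(\xi,z\xi,s)$. Roots of unity are dense in the circle, so $Q_z\ge0$ whenever $|z|=1$.

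Suppose that $(\xi,s)$ lies in the kernel of $Q_z$. Let $(y,r)$ be the complex solution of the linearized system with $y(0)=\xi$ and $y(\tau)+s\dot{\bar x}(0)=z\xi$. Put $Y=(y(0),r(0))$ and $X=(\dot{\bar x}(0),\dot{\bar p}(0))$. By (8), the kernel equations say that

$$
d\mathcal H\,Y=0,\qquad \Phi Y+sX-zY=(0,\nu)\quad\text{with }\nu\perp N .
$$

Now $d\mathcal H$ annihilates $X$, $Y$ and $\Phi Y$. Hence $\nu\cdot\dot{\bar x}(0)=0$, so $\nu=0$.

The eigenvalue $1$ of $\Phi$ occurs once on $\operatorname{span}X$ and once on the quotient by $\ker d\mathcal H$. By (ii), the map induced on $\ker d\mathcal H/\operatorname{span}X$ has no eigenvalue on the unit circle. Thus $Y$ is a multiple of $X$. Since $\xi\perp\dot{\bar x}(0)$, we get $Y=0$, and then $s=0$.

So every $Q_z$ is positive definite. By compactness of the circle, the Hessian of $G_k$ at the base point is at least $\gamma I$, with $\gamma>0$ independent of $k$. Each variable occurs in at most two terms of $G_k$. Continuity of $D^2G$ therefore gives a compact convex neighborhood $\mathcal D$ of $(0,\tau)$ such that $G_k$ is strictly convex on $\mathcal D^k$ for every $k$.

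*Step 4. Conclusion.* By Step 1, a minimizer of long period consists of $k$ extremal arcs as in Step 2, with all $(\xi_i,\ell_i)\in\mathcal D$. These data minimize $G_k$ on $\mathcal D^k\cap\{\sum\ell_i=T\}$, since every point of that set gives an admissible loop.

By strict convexity, the minimizing point is unique. It is therefore invariant under cyclic shifts, and all the arcs coincide. The repeated loop is $C^1$ close to $\bar x$, so it is a cycle. The function $W(\ell)=\min\{G(\xi,\xi,\ell)\mid(\xi,\ell)\in\mathcal D\}$ is convex, nonnegative and zero only at $\tau$. Step 5 of Section 7 now gives $|k-T/\tau|<1$. At most two integers satisfy this inequality, and each accounts for at most one minimizer up to translation. $\square$

## 9 Examples

### 9.1 Second order Lagrangians

Take the dynamics $\dot x_1=x_2$, $\dot x_2=u$. Hypothesis (H3) holds, and so does (H4) when $h(x)=x_1$.

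(a) The example of [9], which derives from Speyer [16], has the cost

$$
L=x_1^2-x_2^2+x_2^4+bu^2
$$

with $b=0.01$. (We read the quartic term as in the accessory problem given there.) Its constraint $\int x_1\,dt=0$ holds automatically for unconstrained minimizers, since subtracting a nonzero mean from $x_1$ lowers the cost.

Here $c_s=0$. Small sinusoids of frequency $\beta$ have negative cost if $1-\beta^2+b\beta^4<0$, and such frequencies exist when $0<b<1/4$. Thm. 4.1 applies for all these values of $b$.

(b) The one dimensional Ohta–Kawasaki energy is

$$
\int_0^T\big(\alpha\dot\phi^2+P(\phi)+\sigma y^2\big)\,dt .
$$

Here $\phi$ is $T$-periodic with mean $\bar\phi$, and $y$ is the primitive of $\phi-\bar\phi$ with mean zero. Let $P$ be analytic, with $P(\phi)\ge\epsilon\phi^2-K$, and take $x=(y,\phi-\bar\phi)$.

For all $\alpha,\sigma>0$ and all $\bar\phi$, Thm. 4.1 gives the following alternative. Either the uniform state is a minimizer for every $T$, or, for all large $T$, every minimizer is exactly periodic with least period in a fixed interval $[\theta,\Theta]$.

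(c) The phase field crystal energy has integrand $\frac12(\ddot y+y)^2-\frac\kappa2y^2+\frac14y^4$, and the mean of $y$ is prescribed. Adding the total derivative $\frac d{dt}(y\dot y)$ leaves the cost of loops unchanged and produces an integrand satisfying (H2). Thm. 4.2 applies for every $\kappa$, with $x=(y,\dot y)$ and $h=x_1$.

### 9.2 Analyticity cannot be replaced by smoothness

For $j\ge2$, put $N_j=2^{j^2}$, $\omega_j=1/N_j$, $\Delta_j=\omega_j-\omega_{j+1}$ and $\rho_j=1+2^{-j}$. Let $\chi$ be a smooth increasing bijection of $[0,1]$, flat at both ends, with $\chi(1-s)=1-\chi(s)$. For $\rho=(1-s)\rho_{j+1}+s\rho_j$, $0\le s\le 1$, define

$$
\omega(\rho)=\omega_{j+1}+\Delta_j\chi(s),\qquad\psi(\rho)=\Delta_j\chi(s)(1-\chi(s)).
$$

Put $\omega=0$ for $\rho\le1$ and $\omega=\omega_2$ for $\rho\ge\rho_2$. Extend $\psi$ smoothly so that it is positive outside $[1,\rho_2]$, constant near $0$, and equal to $\rho$ for large $\rho$. Both functions are $C^\infty$, since $\Delta_j$ decays faster than every power of $2^{-j}$. With $\mathcal O=\{0,\omega_2,\omega_3,\dots\}$, we have $\psi\ge\frac12\operatorname{dist}(\omega,\mathcal O)$.

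For $x=\rho e^{i\varphi}\in\mathbb C$ and $\dot x=u$, take

$$
L=|u-i(1+\omega(\rho))x|^2+\psi(\rho)^2=\dot\rho^2+\rho^2(\dot\varphi-1-\omega)^2+\psi^2 .
$$

Then $c=0<c_s$, and all hypotheses of Thm. 4.1 hold except analyticity. Put $\hat\omega_j=(\omega_j+\omega_{j+1})/2$ and $T_j=2\pi N_j/(1+\hat\omega_j)$.

Let $\rho$ rest for equal times at $\rho_j$ and $\rho_{j+1}$, with two linear transitions of duration $2^{-j}T_j$, and let $\dot\varphi=1+\omega$. The mean of $\omega$ is $\hat\omega_j$, so this is a loop of period $T_j$. Since $T_j\Delta_j\le2\pi$, its cost is $O(2^{-j}/T_j)$. Minimizers of $(P_{T_j})$ therefore have average cost $o(T_j^{-2})$.

Suppose that, along a subsequence, there are minimizers with bounded least periods. Then the oscillation of $\rho$ is $o(1/T_j)$, and $\psi=o(1/T_j)$ at some time. So $\rho\ge1/2$, and $\omega(\rho(t))$ stays within $o(1/T_j)$ of one number $\omega_*\in\mathcal O$, depending on $j$. The mean of $\dot\varphi$ is thus $1+\omega_*+o(1/T_j)$. The winding number over $[0,T_j]$ is then

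$$
\frac{N_j(1+\omega_*)}{1+\hat\omega_j}+o(1)=N_j+N_j\omega_*-\frac{1+\omega_*}2+o(1).
$$

But $N_j\omega_*$ is either an integer or $o(1)$, and $0\le\omega_*\le1/16$. So this number is not an integer for large $j$, a contradiction. The least periods of the minimizers of $(P_{T_j})$ therefore tend to infinity.

### 9.3 The monodromy condition cannot be omitted

For $x=(z_1,z_2)\in\mathbb C^2$ and $\dot x=u$, take the polynomial cost

$$
L=|u_1-i(1+|z_2|^2)z_1|^2+|u_2-i\sqrt2\,z_2|^2+(|z_1|^2-1)^2+|z_2|^8 .
$$

Hypotheses (H1)–(H3) hold, and $c=0<c_s$. The only optimal cycle, up to translation, is $(e^{it},0)$. Condition (i) of Thm. 8.1 holds with $S=0$.

Let $T$ be an odd multiple of $\pi$. Choose $\beta\in(2\pi/T)\mathbb Z$ with $|\beta-\sqrt2|\le\pi/T$. The loop

$$
z_1=e^{i(1+\pi/T)t},\qquad z_2=\sqrt{\pi/T}\,e^{i\beta t}
$$

has average cost $O(T^{-3})$. Hence so do the minimizers.

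Suppose that there are minimizers with bounded least periods along a sequence of such $T\to\infty$. For each, choose a multiple $\ell$ of its least period in a fixed interval $[1,C]$. By Lemma 3.1, along a subsequence $\ell\to2\pi r$ for an integer $r\ge1$, and $|z_1|\to1$ uniformly.

Since $r\sqrt2$ is not an integer, Fourier expansion of the second term of $L$ shows that the mean of $|z_2|^2$ is $O(T^{-3})$. The first term then shows that the mean angular velocity of $z_1$ is $1+O(T^{-3/2})$. Thus $T+O(T^{-1/2})\in2\pi\mathbb Z$, which is false for large $T$.

The least periods therefore tend to infinity along the odd multiples of $\pi$. So Thm. 4.1 does not extend to $n=4$, and condition (ii) cannot be omitted from Thm. 8.1.

## Appendix

*Proof of Lemma 3.3.* Take the interval to be $[0,b]$. The matrices $A_j=f_x(x_j,u_j)$ are bounded in $L^2$. By (H2) and convexity, the functions $e_j=L_x(x_j,u_j)-\nabla(\mu_j\cdot h)(x_j)$ are bounded in $L^1$, and the functions $L_u(x_j,u_j)$ are bounded in $L^2$. By Gronwall's inequality, it suffices to bound $p_j(0)$.

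Suppose that $|p_j(0)|\to\infty$ along a subsequence, and put $r_j=p_j/|p_j(0)|$. Then

$$
-\dot r_j=A_j^Tr_j+\frac{e_j}{|p_j(0)|},\qquad F(x_j)^Tr_j=-\frac{L_u(x_j,u_j)}{|p_j(0)|}.
$$

The functions $r_j$ are uniformly bounded and equicontinuous. Along a further subsequence, $r_j\to r$ and $x_j\to x$ uniformly, and $u_j\to u$ weakly in $L^2$. Since $f$ and $f_x$ are affine in $u$, the pair $(x,u)$ is a process, and

$$
-\dot r=f_x(x,u)^Tr,\qquad F(x)^Tr=0,\qquad|r(0)|=1 .
$$

This contradicts (H3). $\square$
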